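\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}

\begin{document}
\title{Max-Weight Achieves the Minimax Utility-Delay Tradeoff Under Non-Mixing Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the $[O(1/V),O(V)]$ utility-delay tradeoff of the Quadratic Lyapunov function based Algorithm (QLA, or MaxWeight) does not require the network to forget its past. Huang and Neely established this tradeoff for Markov network states. We allow such a network to be modulated by an arbitrary independent finite-valued process, and ask only that its occupation counts over $m$ slots fluctuate by $O(\sqrt m)$ in $L^p$ for some $p>2$. The statement is false for $p=2$. If the fluctuations are $O(m^H)$ with $1/2<H<1$ and $p>1/(1-H)$, as for Gaussian models of long-range dependent traffic, the tradeoff is $[O(V^{-(1-H)/H}),O(V)]$. For every process that attains its fluctuation bound, there is a single-queue network in which no policy has a tradeoff of better order, even with full knowledge of the future. The proof splits the correlation between the backlog and future states into dyadic time scales. The John ellipsoid of a level set of the dual function then shows that, with $r$ queues, only $r$ of these scales matter.
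\end{abstract}

\begin{IEEEkeywords}
Queueing, MaxWeight, Lyapunov analysis, Long-range dependence, Stochastic Optimization
\end{IEEEkeywords}

\section{Introduction}
In this paper, we determine the utility-delay tradeoff of QLA \cite{GNT}, the cost-aware form of the MaxWeight rule \cite{TE}, from the size of the fluctuations of the network state. The setting is the general model of Huang and Neely \cite{HN}. In each slot a controller sees a random state and takes an action, which determines a cost and the arrivals and services of $r$ queues. The aim is a small time average cost together with a small time average backlog. A family of policies indexed by $V\ge1$ has an $[a(V),b(V)]$ tradeoff if its cost is within $a(V)$ of the optimum and its backlog, the usual measure of delay, is at most $b(V)$.

QLA has an $[O(1/V),O(V)]$ tradeoff for i.i.d.\ states \cite{GNT}. Huang and Neely \cite{HN} obtained the same tradeoff for countable Markov chains whose return times have finite second moments, by summing the Lyapunov drift over regeneration cycles. Later work reduces the delay for Markov or i.i.d.\ states by changing the service order or the algorithm, under extra conditions on the dual function \cite{LIFO}, \cite{HLH}.

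The bounds available for general dependent states are weaker. Under a decaying memory condition, the cost gap is $O(\epsilon+T_\epsilon/V)$, where $T_\epsilon$ is the time that conditional averages need to come within $\epsilon$ of their limits \cite{Ndecay}. On an arbitrary sample path, the cost is within $O(m/V)$ of that of an $m$-slot lookahead benchmark \cite{Nuniv}. If $m$-slot averages have errors of order $m^{H-1}$, these bounds give a gap of order $V^{-(1-H)/(2-H)}$, which is only $V^{-1/3}$ in the diffusive case $H=1/2$. Analyses of the related mirror descent methods under ergodic data rest on mixing or forgetting conditions \cite{DAJJ}, \cite{BLM}, \cite{FJL}. Closer in spirit to this paper, \cite{STG} bounds the distance between MaxWeight and its fluid limit by the cumulative fluctuation of the arrivals. That result is for a fixed finite set of service vectors and involves no cost.

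We show that the gap is $O(1/V)$ for $H=1/2$, and $O(V^{-(1-H)/H})$ in general, with $O(V)$ backlog (Theorem \ref{thm:main}). The state has a finite-valued component that need not be Markov, mixing or stationary, and a countable component that covers the chains of \cite{HN}. The algorithm is unchanged, and we assume no convexity, smoothness or uniqueness of the Lagrange multiplier. We also show that these orders are optimal among all policies in the worst case over networks (Theorem \ref{thm:lower}), and that our moment condition fails to suffice at its endpoint (Theorem \ref{thm:endpoint}). The exponent $(1-H)/H$ is familiar from Norros's study of a single uncontrolled queue with self-similar input \cite{Norros}.

We keep from \cite{HN} the idea of writing the drift in terms of the dual function. Without regeneration, however, the backlog can be correlated with future states on every time scale. Estimating the scales one at a time loses logarithmic factors when $H=1/2$. The main new step removes this loss. We find $r$ orthogonal directions such that, along each one, the backlog nearly follows the noise below one critical scale and is confined above it.

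Sections \ref{sec:not} and \ref{sec:model} give the notation and the model. Section \ref{sec:qla} recalls QLA and the facts we need about the dual function. Section \ref{sec:perf} proves the performance bounds, and Section \ref{sec:tight} shows that they are tight.

\section{Notations}\label{sec:not}
Vectors are bold. We write $\bv a\cdot\bv b$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $\succeq$ for entrywise order. An integer is \emph{dyadic} if it belongs to $\{1,2,4,\dots\}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the parameters $r,\delta,\eta,\bv\alpha,\sigma,H,p,\beta$ introduced below. In particular, $C$ does not depend on $V$ or on the time horizon.

\section{System Model}\label{sec:model}
Time is slotted, $t=0,1,2,\dots$, and there are $r\ge1$ queues. Apart from the state process, the model is that of \cite{HN}.

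\subsection{Network State}
The state is a pair $S(t)=(M(t),Z(t))$. The \emph{mode} $M(t)$ lies in $\{1,\dots,N\}$, and the \emph{background} $Z(t)$ lies in a countable set. The processes $M$ and $Z$ are independent of each other and unaffected by the actions. Either may be constant. We assume that
\[
\frac1T\sum_{t=0}^{T-1}\Pr\{M(t)=i\}\to\alpha_i>0\quad\text{for each }i,
\]
and that the law of $Z(t)$ converges to a distribution $\nu$. For $s=(i,z)$, let $\pi_s=\alpha_i\nu_z$. Section \ref{sec:perf} states quantitative forms of these two conditions.

\subsection{The Cost, Traffic, and Service}
In state $s$ the controller picks an action $x$ from a set $\mathcal X^{(s)}$. This produces a cost $f(s,x)$, arrivals $A_j(s,x)$ and services $\mu_j(s,x)$, $1\le j\le r$, all in $[0,\delta]$. Bounded rewards are covered by adding a constant to the cost. The values in slot $t$ are written $f(t)$, $\bv A(t)$ and $\bv\mu(t)$, and we set $B=\sqrt r\,\delta$. We assume \emph{slackness}: there are $\eta>0$ and random actions $x_s\in\mathcal X^{(s)}$ with
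\begin{equation}\label{eq:slack}
\sum_s\pi_s\,\E\big[A_j(s,x_s)-\mu_j(s,x_s)\big]\le-\eta\quad\text{for all }j.
\end{equation}

\subsection{Queueing, Average Cost, and the Stochastic Problem}
The backlog starts at $\bv q(0)=\bv0$ and obeys
\begin{equation}\label{eq:queue}
q_j(t+1)=\max[q_j(t)-\mu_j(t),0]+A_j(t).
\end{equation}
Thus $\|\bv q(t+1)-\bv q(t)\|\le B$. The average cost and backlog of a policy are
\[
f_{av}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E f(t),\qquad
\overline q=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\bv q(t)\|_1 .
\]
A policy is \emph{stable} if $\overline q<\infty$. The stochastic problem is to minimize $f_{av}$ over stable policies. All our lower bounds also apply to \emph{clairvoyant} policies, which know the whole state sequence in advance.

\section{QLA and the Deterministic Problem}\label{sec:qla}
\underline{\emph{QLA:}} Fix $V\ge1$. In slot $t$, with $s=S(t)$, take an action $x\in\mathcal X^{(s)}$ that minimizes
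\[
Vf(s,x)+\bv q(t)\cdot[\bv A(s,x)-\bv\mu(s,x)].
\]
As usual, the minimum is assumed to be attained. Ties may be broken using the history and random bits that are independent of the state process.

The deterministic problem minimizes the $\pi$-average of $Vf$, subject to the $\pi$-average of $\bv A-\bv\mu$ being nonpositive. Its dual function $g$ is given by
\begin{gather*}
g_s(\bv\gamma)=\inf_{x\in\mathcal X^{(s)}}\big\{Vf(s,x)+\bv\gamma\cdot[\bv A(s,x)-\bv\mu(s,x)]\big\},\\
\bar g_i(\bv\gamma)=\sum_z\nu_z\,g_{(i,z)}(\bv\gamma),\qquad g(\bv\gamma)=\sum_i\alpha_i\bar g_i(\bv\gamma).
\end{gather*}
All these functions are concave and $B$-Lipschitz on $\mathbb R^r$. We have $g(\bv0)\ge0$, and (\ref{eq:slack}) gives
\begin{equation}\label{eq:gslack}
g(\bv\gamma)\le V\delta-\eta\|\bv\gamma\|_1\quad\text{for }\bv\gamma\succeq\bv0 .
\end{equation}
Hence $g$ has a maximizer $\bv\gamma^*$ on $\mathbb R^r_+$, and $\|\bv\gamma^*\|\le V\delta/\eta$. Fix one maximizer and define
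\[
f^*_{av}=g(\bv\gamma^*)/V .
\]
By scaling, this number does not depend on $V$. We measure all cost gaps from it. The following standard lemma and Theorem \ref{thm:main} together show that, under our assumptions, it is the optimal value of the stochastic problem. For Markov states this identity is Theorem 1 of \cite{HN}.

\begin{lemma}\label{lem:dual}
Under any policy, for all $t$ and all $\bv\gamma\succeq\bv0$,
\begin{equation}\label{eq:weak}
g_{S(t)}(\bv\gamma)\le Vf(t)+\bv\gamma\cdot[\bv q(t+1)-\bv q(t)].
\end{equation}
Every stable policy has $f_{av}\ge f^*_{av}$.
\end{lemma}
\begin{IEEEproof}
Inequality (\ref{eq:weak}) holds because $\bv q(t+1)-\bv q(t)\succeq\bv A(t)-\bv\mu(t)$. Put $\bv\gamma=\bv\gamma^*$, take expectations, and average over $t<T$. The left side tends to $g(\bv\gamma^*)$. Stability gives $\E\|\bv q(T)\|/T\to0$ along a subsequence, and the claim follows.
\end{IEEEproof}

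We next center the dual functions at $\bv\gamma^*$. By the optimality condition and the sum rule for finite concave functions \cite[Theorems 27.4 and 23.8]{Rock}, there are supergradients $\bv y_i$ of $\bar g_i$ at $\bv\gamma^*$ such that $\bv y=\sum_i\alpha_i\bv y_i$ satisfies $\bv v\cdot\bv y\le0$ for all $\bv v$ in
\[
\mathcal U=\{\bv v:\bv\gamma^*+\bv v\succeq\bv0\}.
\]
Let $\bv\xi_i=\bv y_i-\bv y$, so that $\|\bv\xi_i\|\le2B$ and $\sum_i\alpha_i\bv\xi_i=\bv0$. For $\bv v\in\mathcal U$, define
\begin{align}
\phi_i(\bv v)&=\bar g_i(\bv\gamma^*)+\bv v\cdot\bv\xi_i-\bar g_i(\bv\gamma^*+\bv v),\label{eq:phi}\\
\phi(\bv v)&=\sum_i\alpha_i\phi_i(\bv v)=g(\bv\gamma^*)-g(\bv\gamma^*+\bv v).\nonumber
\end{align}
Each $\phi_i$ is convex, is $3B$-Lipschitz, and vanishes at $\bv0$. Also $\phi_i(\bv v)\ge-\bv v\cdot\bv y\ge0$, and therefore $\phi_i\le\phi/\alpha_i$. Finally, (\ref{eq:gslack}) and $g(\bv\gamma^*)\ge0$ give
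\begin{equation}\label{eq:coercive}
\eta\|\bv\gamma^*+\bv v\|_1\le V\delta+\phi(\bv v),\qquad \eta\|\bv v\|\le2V\delta+\phi(\bv v).
\end{equation}

\section{Performance of QLA under Non-Mixing Dynamics}\label{sec:perf}
We describe the mode process only through its centered occupation counts
\[
X_i(t,m)=\sum_{\tau=t}^{t+m-1}\big(1\{M(\tau)=i\}-\alpha_i\big).
\]
Fix $H\in[1/2,1)$ and a continuous function $\omega$ on $[1,\infty)$ such that $\omega(1)=1$, $\omega(m)/\sqrt m$ is nondecreasing, and $\omega(m)/m^H$ is nonincreasing. The main example is $\omega(m)=m^H$.

\begin{assumption}\label{as:mode}
There are finite constants $\sigma$ and $p>1/(1-H)$ such that
\[
\big(\E|X_i(t,m)|^p\big)^{1/p}\le\sigma\,\omega(m)\quad\text{for all $i$, $t\ge0$ and $m\ge1$.}
\]
\end{assumption}

In particular, $p>2$. For the background, and for $0\le\tau\le t$, let
\[
b(\tau,t)=\E\sum_z\big|\Pr\{Z(t)=z\mid Z(0),\dots,Z(\tau-1)\}-\nu_z\big|,
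\]
with no conditioning when $\tau=0$.

\begin{assumption}\label{as:back}
There is a finite $\beta$ such that $\sum_{t\ge\tau}b(\tau,t)\le\beta$ for all $\tau\ge0$.
\end{assumption}

Let $n_V$ solve $\omega(n_V)=V$. This is the time the fluctuations need to reach size $V$, and $V^{1/H}\le n_V\le V^2$. Our main result is the following.

\begin{thm}\label{thm:main}
Suppose (\ref{eq:slack}) and Assumptions \ref{as:mode} and \ref{as:back} hold. There is a constant $C$, depending only on $r,\delta,\eta,\bv\alpha,\sigma,H,p,\beta$, such that for all $V\ge1$ and all integers $T\ge n_V$, QLA satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E f(t)&\le f^*_{av}+\frac{CV}{n_V},\label{eq:cost}\\
\frac1T\sum_{t=0}^{T-1}\E\|\bv q(t)\|_1&\le\frac{\delta V}{\eta}+\frac{CV^2}{n_V}.\label{eq:backlog}
\end{align}
In particular, the tradeoff is $[O(1/V),O(V)]$ if $\omega(m)=\sqrt m$, and $[O(V^{-(1-H)/H}),O(V)]$ if $\omega(m)=m^H$.
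\end{thm}

The theorem covers the following cases. The first and third are verified in Appendix A.
\begin{enumerate}
\item \emph{Markov states.} Take $N=1$, and let $Z$ be an irreducible aperiodic chain, started at any state, whose return time $T_1$ to some state has a finite second moment. This recovers the tradeoff of \cite[Theorem 2]{HN}. The leading backlog term is $\delta V/\eta$ here and $\E[T_1]\,\delta V/\eta$ there. Unlike \cite{HN}, we do not compute the remaining constants.
\item \emph{Predictable modes.} Any four-wise independent sequence with marginals $\bv\alpha$ satisfies Assumption \ref{as:mode} with $\omega(m)=\sqrt m$ and $p=4$. So does any deterministic sequence with $|X_i(t,m)|\le\sigma\sqrt m$. An adversary may choose this sequence knowing both the network and $V$.
\item \emph{Quantized Gaussian traffic or fading.} Let $M(t)$ be a finite-valued function of the current sample of a stationary Gaussian vector sequence. A bounded spectral density gives $\omega(m)=\sqrt m$. This includes band-limited sequences, whose past determines their future. Covariances that are $O(k^{2H-2})$ at lag $k$, with $H>1/2$, give $\omega(m)=m^H$. In both cases every $p$ is allowed.
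\end{enumerate}

\subsection{Setup of the Proof}
Fix $V$ and $T$. Write $n=n_V$ and $\lambda=V^2/n$. The conditions on $\omega$ give
\begin{gather}
1\le\lambda\le V\le n\le T,\qquad V^2/T\le V\omega(T)/T\le\lambda,\label{eq:scales}\\
\omega(m)\le\sqrt{\lambda m}\ \text{ for }m\le n,\qquad\omega(m)\le V(m/n)^H\ \text{ for }m\ge n.\label{eq:omega}
\end{gather}
For a process $F$, let $\av F=\frac1T\sum_{t=0}^{T-1}\E F(t)$.

Let $\mathcal G$ be the $\sigma$-field generated by the \emph{entire} mode sequence and the tie-breaking bits. It is independent of $Z$. Define
\[
\bv u(t)=\E[\bv q(t)\mid\mathcal G]-\bv\gamma^*\quad(0\le t\le T),\qquad\bv\xi(t)=\bv\xi_{M(t)}\quad(0\le t<T).
\]
Set $\bv u(t)=\bv0$ for $t<0$, $\bv u(t)=\bv u(T)$ for $t>T$, and $\bv\xi(t)=\bv0$ outside $0\le t<T$. Then $\bv u(t)\in\mathcal U$ for all $t$. For every integer $t$ and every $m\ge1$, put
\begin{gather*}
\bv d(t)=\bv\xi(t)-[\bv u(t+1)-\bv u(t)],\\
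\bv W_m(t)=\sum_{\tau=t}^{t+m-1}\bv\xi(\tau),\qquad\bv D_m(t)=\bv u(t)-\bv u(t-m).
\end{gather*}
We regard $\bv\xi$ as the noise and $\bv d$ as the correction made by the controller. Note that $\|\bv d(t)\|\le3B$ for $0\le t<T$, that $\bv d(-1)=\bv\gamma^*$, and that $\bv d(t)=\bv0$ for all other $t$.

Since $\sum_i\alpha_i\bv\xi_i=\bv0$, the vector $\bv W_m(t)$ equals $\sum_i\bv\xi_iX_i$, with the counts taken over a window of at most $m$ slots. Thus
\begin{equation}\label{eq:W}
\big(\E\|\bv W_m(t)\|^p\big)^{1/p}\lesssim\omega(m)\quad\text{for every integer }t.
\end{equation}

The quantities to be controlled are the correlations between the backlog and the future noise:
\[
Q_m=\frac1m\av{\bv u\cdot\bv W_m},\qquad\Lambda=\max\Big\{\lambda,\ \sup_{m\text{ dyadic}}|Q_m|\Big\}.
\]
For fixed $V$ and $T$, both $\bv u$ and $\bv W_m$ are bounded uniformly in $m$. Hence $Q_m\to0$ as $m\to\infty$, and $\Lambda$ is finite. The next three lemmas bound the motion of $\bv u$ in terms of $\Lambda$. We then use these bounds to prove that $\Lambda\lesssim\lambda$.

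\subsection{Three Estimates}
\begin{lemma}\label{lem:drift}
There are a process $\ell(t)\ge0$ and a constant $0<\kappa\lesssim1$ such that, almost surely,
\begin{equation}\label{eq:test}
\bv v\cdot\bv d(t)\le\ell(t)+\kappa\,\phi(\bv v)\quad\text{for all }\bv v\in\mathcal U\text{ and }0\le t<T.
\end{equation}
Moreover,
\begin{gather}
\av\ell+\av{\phi(\bv u)}+\E\|\bv u(T)\|^2/T\lesssim\Lambda,\label{eq:energy}\\
V\big(\av f-f^*_{av}\big)\lesssim\Lambda.\label{eq:gap}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let
\[
\ell_0(t)=Vf(t)+\bv\gamma^*\cdot[\bv q(t+1)-\bv q(t)]-g_{S(t)}(\bv\gamma^*),
\]
which is nonnegative by (\ref{eq:weak}). For a fixed $\bv v\in\mathcal U$, inequality (\ref{eq:weak}) at $\bv\gamma^*+\bv v$ reads
\[
-\bv v\cdot[\bv q(t+1)-\bv q(t)]\le\ell_0(t)+g_{S(t)}(\bv\gamma^*)-g_{S(t)}(\bv\gamma^*+\bv v).
\]
Condition on $\mathcal G$. Replacing the law of $Z(t)$ by $\nu$ changes the expectation of the last difference by at most $B\|\bv v\|b(0,t)$. So, by (\ref{eq:phi}),
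\[
\bv v\cdot\bv d(t)\le\E[\ell_0(t)\mid\mathcal G]+\phi_{M(t)}(\bv v)+B\|\bv v\|\,b(0,t).
\]
By continuity, this holds almost surely for all $\bv v\in\mathcal U$ at once. Using (\ref{eq:coercive}) and $b(0,t)\le2$, we obtain (\ref{eq:test}) with
\[
\ell(t)=\E[\ell_0(t)\mid\mathcal G]+\frac{2BV\delta}{\eta}\,b(0,t),\qquad\kappa=\frac1{\min_i\alpha_i}+\frac{2B}\eta .
\]
Since $V\le T$, we have $\av\ell-\av{\ell_0}\lesssim1$.

\emph{The drift.} Squaring (\ref{eq:queue}) and using the definition of QLA gives the one-slot bound of \cite{HN},
\[
\tfrac12\|\bv q(t+1)\|^2-\tfrac12\|\bv q(t)\|^2+Vf(t)\le B^2+g_{S(t)}(\bv q(t)).
\]
Equivalently,
\begin{equation}\label{eq:drift}
\tfrac12\|\bv q(t+1)-\bv\gamma^*\|^2-\tfrac12\|\bv q(t)-\bv\gamma^*\|^2+\ell_0(t)\le B^2+g_{S(t)}(\bv q(t))-g_{S(t)}(\bv\gamma^*).
\end{equation}
To average out the background, let $\psi_t=g_{S(t)}-\bar g_{M(t)}$ and write
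\[
\psi_t(\bv q(t))-\psi_t(\bv\gamma^*)=\psi_t(\bv0)-\psi_t(\bv\gamma^*)+\sum_{\tau=1}^t\big[\psi_t(\bv q(\tau))-\psi_t(\bv q(\tau-1))\big].
\]
The variables $M(t)$, $\bv q(\tau)$ and $\bv q(\tau-1)$ are determined by $\mathcal G$ and $Z(0),\dots,Z(\tau-1)$. Hence the term with index $\tau$ has expectation at most $B^2b(\tau,t)$. The first difference has expectation at most $B\|\bv\gamma^*\|b(0,t)$. Summed over $t<T$, these bounds total at most $\beta B^2T+\beta B\|\bv\gamma^*\|\lesssim T$.

Jensen's inequality, conditional on $\mathcal G$, gives $\E\|\bv u(T)\|^2\le\E\|\bv q(T)-\bv\gamma^*\|^2$ and
\[
\E\big[\bar g_{M(t)}(\bv q(t))-\bar g_{M(t)}(\bv\gamma^*)\big]\le\E\big[\bv u(t)\cdot\bv\xi(t)-\phi_{M(t)}(\bv u(t))\big].
\]
Averaging (\ref{eq:drift}) over $t<T$ therefore yields
\begin{equation}\label{eq:energy0}
\av{\ell_0}+\av{\phi_M(\bv u)}+\frac{\E\|\bv u(T)\|^2}{2T}\lesssim|Q_1|+1+\frac{V^2}T\lesssim\Lambda .
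\end{equation}

\emph{From $\phi_M$ to $\phi$.} Fix a mode $i$. Let $a(t)=\alpha_i/4-1\{M(t)=i\}$ and
\[
Y(t)=\max_{0\le k\le T-t}\ \sum_{\tau=t}^{t+k-1}a(\tau).
\]
Then $Y(t)\ge0$, $Y(T)=0$ and $a(t)\le Y(t)-Y(t+1)$. Suppose that $Y(t)>0$ is attained at $k$, and let $m$ be dyadic with $m\le k<2m$. Then $Y(t)\le m$. Also, mode $i$ occurs fewer than $\alpha_ik/4<\alpha_im/2$ times in these $k$ slots, so $X_i(t,m)<-\alpha_im/2$. By Markov's inequality,
\[
\E Y(t)\le\sum_{m\text{ dyadic}}m\Big(\frac{2\sigma m^H}{\alpha_im}\Big)^p\lesssim1,
\]
because $p(1-H)>1$. Since $\phi_i$ is nonnegative and $3B$-Lipschitz, summation by parts gives
\[
\sum_{t=0}^{T-1}\phi_i(\bv u(t))\,a(t)\le\sum_{t=0}^{T-1}\phi_i(\bv u(t))[Y(t)-Y(t+1)]\le3B\|\bv\gamma^*\|Y(0)+3B^2\sum_{t=1}^{T-1}Y(t).
\]
The right side has expectation $\lesssim T$. Summing over $i$ shows that $\av{\phi(\bv u)}/4-\av{\phi_M(\bv u)}\lesssim1$. Together with (\ref{eq:energy0}), this proves (\ref{eq:energy}).

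\emph{The cost.} Since $\bv\gamma^*\cdot\bv q(T)\ge0$, the definition of $\ell_0$ gives $V\av f\le\av{\ell_0}+\av{g_S(\bv\gamma^*)}$. We have $|g_s(\bv\gamma^*)|\lesssim V$ for all $s$. So the two assumptions and (\ref{eq:scales}) give
\[
\big|\av{g_S(\bv\gamma^*)}-g(\bv\gamma^*)\big|\lesssim V\big(\beta+\omega(T)\big)/T\lesssim\lambda.
\]
This proves (\ref{eq:gap}).
\end{IEEEproof}

We use (\ref{eq:test}) twice. First we take $\bv v$ to be an earlier value of $\bv u$. This shows that $\bv u$ moves at most diffusively.

\begin{lemma}\label{lem:incr}
For every $m$ that is dyadic, $\av{\|\bv D_m\|^2}\lesssim m\Lambda$.
\end{lemma}
\begin{IEEEproof}
Expanding the squares and telescoping, we get
\[
\sum_{t=-m}^{T-1}\|\bv u(t+m)-\bv u(t)\|^2=m\|\bv u(T)\|^2-2\sum_{t=0}^{T-1}\bv u(t)\cdot[\bv u(t+m)-\bv u(t)].
\]
The left side is at least $\sum_{t=0}^{T-1}\|\bv D_m(t)\|^2$. On the right, substitute
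\[
\bv u(t+m)-\bv u(t)=\bv W_m(t)-\sum_{\tau=t}^{t+m-1}\bv d(\tau).
\]
For $\tau\ge T$ we have $\bv d(\tau)=\bv0$. For $\tau<T$, (\ref{eq:test}) gives $\bv u(t)\cdot\bv d(\tau)\le\ell(\tau)+\kappa\phi(\bv u(t))$. Both terms of this bound are nonnegative, and each $t$ and each $\tau$ belongs to at most $m$ pairs $(t,\tau)$. Hence
\[
\av{\|\bv D_m\|^2}\le m\Big(\frac{\E\|\bv u(T)\|^2}T-2Q_m+2\av\ell+2\kappa\av{\phi(\bv u)}\Big),
\]
and (\ref{eq:energy}) completes the proof.
\end{IEEEproof}

Next we take $\bv v$ in an ellipsoid. Bounding the variation of a restoring term by testing it against an interior ball is a known device in the theory of reflected processes; see C\'epa \cite{Cepa}. A ball does not suffice here, because the level sets of $\phi$ can be very elongated. We use John's theorem \cite{John}: for every compact convex set $K\subset\mathbb R^r$ with nonempty interior, there are a point $\bv c$ and an ellipsoid $\mathcal E$ centered at $\bv0$ such that $\bv c+\mathcal E\subset K\subset\bv c+r\mathcal E$.

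\begin{lemma}\label{lem:john}
There are a nonrandom orthonormal basis $\bv e_1,\dots,\bv e_r$ and nonrandom numbers $R_1,\dots,R_r>0$ such that, for each $k$,
\[
\av{|\bv e_k\cdot\bv u|}\lesssim R_k,\qquad\frac1T\sum_{t=-1}^{T-1}\E|\bv e_k\cdot\bv d(t)|\lesssim\frac\Lambda{R_k}.
\]
\end{lemma}
\begin{IEEEproof}
Let $K=\{\bv v\in\mathcal U:\phi(\bv v)\le\Lambda\}$. This set is closed and convex. It contains $\bv0$ and all sufficiently small nonnegative vectors. By (\ref{eq:coercive}), its points have norm $\lesssim V+\Lambda$. Apply John's theorem, and let $\bv e_k$ and $R_k$ be the axes and semi-axis lengths of $\mathcal E$. Then $\|\bv c\|\lesssim V+\Lambda$ and $R_k\lesssim V+\Lambda$.

Since $\bv0\in K\subset\bv c+r\mathcal E$, every $\bv v\in K$ satisfies $|\bv e_k\cdot\bv v|\le2rR_k$. For any $\bv v\in\mathcal U$, convexity and $\phi(\bv0)=0$ give $\bv v/(1+\phi(\bv v)/\Lambda)\in K$. Therefore
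\[
|\bv e_k\cdot\bv u(t)|\le2rR_k\big(1+\phi(\bv u(t))/\Lambda\big),
\]
and the first bound follows from (\ref{eq:energy}).

For the second, apply (\ref{eq:test}) at the two points $\bv c\pm R_k\bv e_k\in K$ to get
\begin{equation}\label{eq:cepa}
R_k|\bv e_k\cdot\bv d(t)|\le\ell(t)+\kappa\Lambda-\bv c\cdot\bv d(t),\qquad0\le t<T.
\end{equation}
The last term telescopes, since $T\av{\bv d}=\E[\bv W_T(0)-\bv u(T)+\bv u(0)]$. By (\ref{eq:W}), (\ref{eq:energy}) and (\ref{eq:scales}),
\[
V\|\av{\bv d}\|\lesssim\frac{V\omega(T)}T+V\sqrt{\frac\Lambda T}+\frac{V^2}T\le2\lambda+\sqrt{\lambda\Lambda}\lesssim\Lambda .
\]
Also $\Lambda\|\av{\bv d}\|\le3B\Lambda$. Thus $|\bv c\cdot\av{\bv d}|\lesssim\Lambda$, and averaging (\ref{eq:cepa}) gives $R_k\av{|\bv e_k\cdot\bv d|}\lesssim\Lambda$. The term $t=-1$ adds at most $R_k\|\bv\gamma^*\|/T\lesssim(V+\Lambda)V/T\lesssim\Lambda$.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}
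\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(Part A: Proof of Utility) Let $\theta=\Lambda/\lambda\ge1$. By (\ref{eq:gap}), it suffices to show that $\theta\lesssim1$. Throughout, $m$ is dyadic.

We have $\bv W_{2m}(t)=\bv W_m(t)+\bv W_m(t+m)$. Since $\bv u(t)=\bv0$ for $t<0$ and $\bv W_m(t)=\bv0$ for $t\ge T$,
\[
\sum_{t=0}^{T-1}\bv u(t)\cdot\bv W_m(t+m)=\sum_{t=0}^{T-1}\bv u(t-m)\cdot\bv W_m(t).
\]
Recalling that $Q_m\to0$, we obtain
\begin{equation}\label{eq:dyadic}
P_m:=Q_m-Q_{2m}=\frac{\av{\bv D_m\cdot\bv W_m}}{2m},\qquad Q_{m_0}=\sum_{m\ge m_0}P_m
\end{equation}
for every dyadic $m_0$. For any process $F\ge0$, H\"older's inequality with exponents $p/(p-2)$, $p$ and $p$, together with (\ref{eq:W}), gives
\begin{equation}\label{eq:holder}
\av{F\,\|\bv W_m\|}\lesssim\av F^{1-2/p}\,\av{F^2}^{1/p}\,\omega(m).
\end{equation}

\emph{Scales $m>n$.} By (\ref{eq:coercive}) and (\ref{eq:energy}), $\av{\|\bv D_m\|}\le2\av{\|\bv u\|}\lesssim V+\Lambda\le2\theta V$. Lemma \ref{lem:incr}, (\ref{eq:omega}) and (\ref{eq:holder}) now give
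\[
|P_m|\lesssim\frac1m(\theta V)^{1-2/p}\Big(\frac{m\theta V^2}n\Big)^{1/p}V\Big(\frac mn\Big)^H=\theta^{1-1/p}\lambda\Big(\frac mn\Big)^{H+1/p-1}.
\]
The last exponent is negative, so
\begin{equation}\label{eq:long}
\sum_{m>n}|P_m|\lesssim\theta^{1-1/p}\lambda .
\end{equation}

\emph{Scales $m\le n$.} Here $\omega(m)\le\sqrt{\lambda m}$. Let a superscript $k$ denote the component along the vector $\bv e_k$ of Lemma \ref{lem:john}. Then $P_m=\sum_kP^k_m$, where $P_m^k=\av{D^k_mW^k_m}/(2m)$. Fix $k$, and put
\[
m_k^*=R_k^2/\Lambda,\qquad\rho=1/2-1/p>0 .
\]
The number $m_k^*$ is the critical scale of direction $k$.

Suppose first that $m\ge m_k^*$. Lemma \ref{lem:john} gives $\av{|D^k_m|}\lesssim R_k=\sqrt{m\Lambda}\,(m_k^*/m)^{1/2}$. By Lemma \ref{lem:incr} and (\ref{eq:holder}),
\begin{equation}\label{eq:above}
|P^k_m|\lesssim\sqrt{\lambda\Lambda}\,(m_k^*/m)^\rho .
\end{equation}

Suppose next that $m<m_k^*$. By the definition of $\bv d$,
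\[
D^k_m(t)=W^k_m(t-m)-F_m(t),\qquad\text{where } F_m(t)=\sum_{\tau=t-m}^{t-1}d^k(\tau).
\]
Lemma \ref{lem:john} gives $\av{|F_m|}\lesssim m\Lambda/R_k=\sqrt{m\Lambda}\,(m/m_k^*)^{1/2}$. Lemma \ref{lem:incr} and (\ref{eq:W}) give $\av{F_m^2}\lesssim m\Lambda$. So (\ref{eq:holder}) yields
\[
|\av{F_mW^k_m}|/m\lesssim\sqrt{\lambda\Lambda}\,(m/m_k^*)^\rho .
\]
The rest of $P_m^k$ is the correlation of the noise with itself. It need not be small, but it telescopes, by the classical doubling identity for variances of partial sums (used, for example, in \cite{PU}). Define
\[
w_m=\frac1{mT}\sum_{t\in\mathbb Z}\E\big[W^k_m(t)^2\big].
\]
Squaring $W^k_{2m}(t)=W^k_m(t)+W^k_m(t+m)$ gives
\[
w_{2m}-w_m=\frac1{mT}\sum_{t=0}^{T-1}\E\big[W^k_m(t-m)W^k_m(t)\big],
\]
because the product vanishes for all other $t$. Consequently,
\begin{equation}\label{eq:below}
\big|P^k_m-\tfrac12(w_{2m}-w_m)\big|\lesssim\sqrt{\lambda\Lambda}\,(m/m_k^*)^\rho .
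\end{equation}
Since $m\le n\le T$, the sums defining $w_m$ and $w_{2m}$ have at most $3T$ nonzero terms. By (\ref{eq:W}) and $\omega(2m)\le2\omega(m)$, both $w_m$ and $w_{2m}$ are $\lesssim\lambda$.

Now sum over $m_0\le m\le n$. The right sides of (\ref{eq:above}) and (\ref{eq:below}) form two geometric series, and the differences $w_{2m}-w_m$ telescope. Summing also over $k$, we get
\[
\Big|\sum_{m_0\le m\le n}P_m\Big|\lesssim\lambda+\sqrt{\lambda\Lambda}\lesssim\theta^{1/2}\lambda .
\]
With (\ref{eq:dyadic}) and (\ref{eq:long}), this gives $|Q_{m_0}|\lesssim\theta^{1-1/p}\lambda$ for every dyadic $m_0$. The definition of $\Lambda$ then gives $\theta\lesssim\theta^{1-1/p}$. As $\theta$ is finite, $\theta\lesssim1$. This proves (\ref{eq:cost}).

(Part B: Proof of Backlog) The backlog is nonnegative, so $\E\|\bv q(t)\|_1=\E\|\bv\gamma^*+\bv u(t)\|_1$. By (\ref{eq:coercive}),
\[
\eta\av{\|\bv q\|_1}\le V\delta+\av{\phi(\bv u)}.
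\]
By (\ref{eq:energy}) and Part A, the last term is $\lesssim\lambda=V^2/n_V$. This proves (\ref{eq:backlog}).
\end{IEEEproof}

The finiteness of the mode set was used to compare $\phi_{M(t)}$ with $\phi$ in Lemma \ref{lem:drift}. We do not know whether a fluctuation bound alone suffices when there are infinitely many modes.

\section{Tightness of the Performance Bounds}\label{sec:tight}
In this section the background is constant. For a mode $i$, let $\mathcal N_i$ be the single-queue network with
\[
A(t)=1\{M(t)=i\},\qquad\mu(t)=\alpha_i+x(t),\qquad f(t)=x(t)\in[0,1].
\]
It has slack $\eta=1$ and $g(\gamma)=\min(0,V-\gamma)$, so $f^*_{av}=0$.

\begin{thm}\label{thm:lower}
Suppose Assumption \ref{as:mode} holds, and that for some mode $i$ and some $c>0$ we have $\E X_i(t,m)^2\ge c\,\omega(m)^2$ for all $t$ and $m$. Then for every $K>0$ there is $c_K>0$ with the following property. For all $V\ge1$, every policy for $\mathcal N_i$ with $\overline q\le KV$, clairvoyant or not, satisfies
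\[
f_{av}-f^*_{av}\ge c_KV/n_V .
\]
\end{thm}
\begin{IEEEproof}
By (\ref{eq:queue}),
\[
q(t+m)+\sum_{\tau=t}^{t+m-1}x(\tau)\ge\max[X_i(t,m),0]=\tfrac12|X_i(t,m)|+\tfrac12X_i(t,m).
\]
The time average of $\E X_i(t,m)$ tends to zero. Hence, for every $m$,
\begin{equation}\label{eq:converse}
\overline q+mf_{av}\ge\tfrac12\inf_t\E|X_i(t,m)| .
\end{equation}
H\"older's inequality gives $\E X^2\le(\E|X|)^{(p-2)/(p-1)}(\E|X|^p)^{1/(p-1)}$. So the right side of (\ref{eq:converse}) is at least $c'\omega(m)$ for some $c'>0$. Choose $L\ge1$ with $c'\sqrt L\ge K+1$, and let $m=\lceil Ln_V\rceil$. Then $\omega(m)\ge\sqrt L\,V$, and so $f_{av}\ge V/m\ge V/(2Ln_V)$.
\end{IEEEproof}

Thus, for each such process, QLA has the best possible order in the worst case over networks. One example is the sign of fractional Gaussian noise with Hurst index $H>1/2$ (Appendix A). Particular networks can still admit better tradeoffs. When the counts have comparable moments, we obtain an exact criterion for the classical tradeoff.

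\begin{coro}
Let $M$ be stationary. Suppose that, for some $p>2$ and all $i$,
\[
\big(\E|X_i(0,m)|^p\big)^{1/p}=O\big(\sqrt m+\E|X_i(0,m)|\big).
\]
Then the following are equivalent:
\begin{enumerate}
\item[(i)] $\mathrm{Var}\,X_i(0,m)=O(m)$ for every $i$;
\item[(ii)] QLA has an $[O(1/V),O(V)]$ tradeoff in every network driven by $M$ that satisfies (\ref{eq:slack});
\item[(iii)] in each network $\mathcal N_i$, some family of clairvoyant policies has an $[O(1/V),O(V)]$ tradeoff.
\end{enumerate}
\end{coro}
\begin{IEEEproof}
Under (i), Assumption \ref{as:mode} holds with $\omega(m)=\sqrt m$, so Theorem \ref{thm:main} gives (ii). Clearly (ii) implies (iii). Inequality (\ref{eq:converse}) did not use Assumption \ref{as:mode}. Under (iii), with $V=\sqrt m$, it gives $\E|X_i(0,m)|=O(\sqrt m)$. The moment hypothesis then gives (i).
\end{IEEEproof}

Our last result shows that $p>1/(1-H)$ cannot be replaced by $p\ge1/(1-H)$, for any $H$. In particular, linear growth of the variance implies neither half of the $[O(1/V),O(V)]$ guarantee.

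\begin{thm}\label{thm:endpoint}
There is a stationary process with two modes such that $(\E|X_i(t,m)|^p)^{1/p}=O(m^{1-1/p})$ for every $p\ge2$. It drives two single-queue networks that satisfy (\ref{eq:slack}) and have the following properties.
\begin{enumerate}
\item[(a)] In the first network, no policy is stable.
\item[(b)] In the second, some family of policies has an $[O(1/V),O(V)]$ tradeoff, but QLA has $f_{av}-f^*_{av}=\Omega(\log(V)/V)$ as $V\to\infty$ through the integers.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The construction is given in Appendix B.
\end{IEEEproof}

\section*{Appendix A -- Verification of the Examples}
\emph{Markov chains.} Let $Z$ be irreducible and aperiodic, with transition matrix $P$, stationary law $\nu$ and $\E T_1^2<\infty$. Started from $\nu$, the chain hits the distinguished state in finite mean time. We use the following coupling theorem \cite{Pitman}, \cite{Lindvall}: two independent copies of an aperiodic positive recurrent chain, each of which hits a given state in finite mean time, meet in finite mean time. Applied to two stationary copies, this and the coupling inequality give
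\[
\beta_0:=\sum_{k\ge0}\sum_z\nu_z\|P^k(z,\cdot)-\nu\|_1<\infty .
\]
If $Z(0)=z_0$, then $\Pr\{Z(\tau)=z\}\le\nu_z/\nu_{z_0}$ for all $\tau$ and $z$. Moreover $b(0,t)=\|P^t(z_0,\cdot)-\nu\|_1$, and
\[
b(\tau,t)=\E\|P^{t-\tau+1}(Z(\tau-1),\cdot)-\nu\|_1\quad\text{for }\tau\ge1.
\]
So Assumption \ref{as:back} holds with $\beta=\beta_0/\nu_{z_0}$. For $N=1$, Assumption \ref{as:mode} holds trivially with $\omega(m)=\sqrt m$.

\emph{Gaussian modes.} Let $M(t)=\Phi(\bv G(t))$, where $\bv G$ is a stationary Gaussian sequence, normalized so that each sample has mean zero and identity covariance. Let $\chi_m\ge1$ be the largest eigenvalue of the covariance matrix of $m$ consecutive samples. The Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1]{CDP} gives, for nonnegative measurable $F$,
\[
\E\prod_{\tau=t}^{t+m-1}F(\bv G(\tau))\le\big(\E[F(\bv G(0))^{\chi_m}]\big)^{m/\chi_m}.
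\]
Take $F=\exp(a[1\{\Phi=i\}-\alpha_i])$ for real $a$. Hoeffding's lemma then gives $\E e^{aX_i(t,m)}\le e^{m\chi_ma^2/8}$. Hence every $L^p$ norm of $X_i(t,m)$ is $O(\sqrt{m\chi_m})$. A bounded spectral density gives $\chi_m=O(1)$. Covariances of order $k^{2H-2}$ with $H>1/2$ give $\chi_m=O(m^{2H-1})$, by bounding the row sums.

Fractional Gaussian noise with $H>1/2$ has positive correlations $\varrho_k=O(k^{2H-2})$, and its sums over $m$ slots have variance $m^{2H}$. The indicators of a positive sign have covariances $\arcsin(\varrho_k)/(2\pi)\ge\varrho_k/(2\pi)$. Thus $\E X_i(t,m)^2\ge m^{2H}/(2\pi)$, and Theorem \ref{thm:lower} applies.

\section*{Appendix B -- Proof of Theorem \ref{thm:endpoint}}
Let $\Pr\{L=l\}$ be proportional to $l^{-3}$ for $l\ge1$, so that $\E L<\infty$. A \emph{cycle} consists of $L$ OFF slots followed by $L$ ON slots, and different cycles use independent copies of $L$. Let $M$ be the stationary version of this renewal process. Both modes have frequency $1/2$.

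Let $h(t)\ge0$ be the number of OFF slots minus the number of ON slots that precede slot $t$ in its own cycle. Then $h(t+1)-h(t)$ is $1$ in an OFF slot and $-1$ in an ON slot. For $l\ge1$,
\[
\Pr\{h(t)=l,\ \mathrm{ON}\}=\frac{\Pr\{L\ge l\}}{2\E L},\qquad\Pr\{h(t)=l,\ \mathrm{OFF}\}=\frac{\Pr\{L>l\}}{2\E L}.
\]
Both probabilities are $\Theta(l^{-2})$, so for $p\ge2$,
\begin{equation}\label{eq:h}
\E\min(h(t),m)^p=O(m^{p-1}).
\end{equation}
Since $2|X_i(t,m)|=|h(t+m)-h(t)|\le\min(h(t),m)+\min(h(t+m),m)$, the moment bound of the theorem follows. In both networks, $A(t)=2$ in ON slots and $A(t)=0$ in OFF slots.

\emph{(a)} Let $\mu(t)=3/2$ and $f(t)=0$, so that the slack is $1/2$. With probability $\Theta(k^{-2})$, exactly $k$ ON slots precede slot $t$ in its cycle. If $1\le k\le t$, this event implies $q(t)\ge k/2$. Hence $\E q(t)=\Omega(\log t)$, and $\overline q=\infty$.

\emph{(b)} Let $\mu(t)=1+x(t)$ and $f(t)=x(t)^2/2$, with $x(t)\in[0,1]$. The slack is $1$ and $f^*_{av}=0$. Let $V\ge2$ be an integer.

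First consider the policy that takes $x(t)=1$ in ON slots with $h(t)>V$, and $x(t)=0$ otherwise. Its cost is $O(1/V)$. It satisfies
\[
A(t)-\mu(t)\le\min(h(t),V)-\min(h(t+1),V).
\]
By (\ref{eq:queue}) and induction, $q(t)+\min(h(t),V)\le V+2$. These policies therefore have an $[O(1/V),O(V)]$ tradeoff.

QLA takes $x(t)=\min(q(t)/V,1)$. Since $A(t)-1=h(t)-h(t+1)$,
\[
q(t+1)+h(t+1)\ge q(t)+h(t)-x(t)\ge(1-1/V)\big(q(t)+h(t)\big).
\]
Fix $t\ge V$ and let $h^*=\max_{t-V<\tau\le t}h(\tau)$. As $(1-1/V)^V\ge1/4$, we get $q(t)+h(t)\ge h^*/4$. Therefore
\begin{equation}\label{eq:hstar}
\min(q(t),V)^2\ge\tfrac1{32}\min(h^*,V)^2-\min(h(t),V)^2 .
\end{equation}
For an integer $l\in[\sqrt V,V]$, let $J$ be the number of ON slots $\tau\in(t-V,t]$ with $h(\tau)=l$. Then $\E J=\Theta(V/l^2)$. A cycle contains one ON slot with $h=l$ if $L\ge l$, and none otherwise. After any such slot, at most $V$ further cycles begin in the window, and the lengths of later cycles are independent of the past. So
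\[
\E[J(J-1)]\le2V\Pr\{L\ge l\}\,\E J=O(\E J).
\]
It follows that $\Pr\{h^*\ge l\}\ge(\E J)^2/\E[J^2]=\Omega(V/l^2)$, and hence
\[
\E\min(h^*,V)^2=\sum_{l=1}^V(2l-1)\Pr\{h^*\ge l\}=\Omega(V\log V).
\]
By (\ref{eq:h}), the last term of (\ref{eq:hstar}) has expectation $O(V)$. Thus
\[
\E f(t)=\frac{\E\min(q(t),V)^2}{2V^2}=\Omega\Big(\frac{\log V}V\Big)
\]
uniformly in $t\ge V$, which proves (b). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{GNT} L. Georgiadis, M. J. Neely, and L. Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Foundations and Trends in Networking}, vol. 1, no. 1, 2006.
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol. 37, no. 12, 1992.
\bibitem{HN} L. Huang and M. J. Neely, ``Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.
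\bibitem{LIFO} L. Huang, S. Moeller, M. J. Neely, and B. Krishnamachari, ``LIFO-Backpressure achieves near optimal utility-delay tradeoff,'' arXiv:1008.4895, 2010.
\bibitem{HLH} L. Huang, X. Liu, and X. Hao, ``The power of online learning in stochastic network optimization,'' arXiv:1404.1592, 2014.
\bibitem{Ndecay} M. J. Neely, ``Stability and capacity regions for discrete time queueing networks,'' arXiv:1003.3396, 2010.
\bibitem{Nuniv} M. J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE Conf. on Decision and Control}, 2010.
\bibitem{DAJJ} J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optimization}, vol. 22, no. 4, 2012.
\bibitem{BLM} S. R. Balseiro, H. Lu, and V. Mirrokni, ``The best of many worlds: Dual mirror descent for online allocation problems,'' \emph{Operations Research}, vol. 71, no. 1, 2023.
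\bibitem{FJL} G. Fort, A. Juditsky, and J. Liang, ``Stochastic mirror descent under dependent observations,'' arXiv:2610.41251, 2026.
\bibitem{STG} A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, ``Fluctuation bounds for the Max-Weight policy, with applications to state space collapse,'' arXiv:1810.09180, 2018.
\bibitem{Norros} I. Norros, ``A storage model with self-similar input,'' \emph{Queueing Systems}, vol. 16, 1994.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Cepa} E. C\'epa, ``Probl\`eme de Skorohod multivoque,'' \emph{Annals of Probability}, vol. 26, no. 2, 1998.
\bibitem{John} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. Interscience, 1948.
\bibitem{PU} M. Peligrad and S. Utev, ``A new maximal inequality and invariance principle for stationary sequences,'' \emph{Annals of Probability}, vol. 33, no. 2, 2005.
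\bibitem{Pitman} J. W. Pitman, ``Uniform rates of convergence for Markov chain transition probabilities,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 29, 1974.
\bibitem{Lindvall} T. Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.
\bibitem{CDP} W.-K. Chen, N. Dafnis, and G. Paouris, ``Improved H\"older and reverse H\"older inequalities for correlated Gaussian random vectors,'' arXiv:1306.2410, 2013.
\end{thebibliography}
\end{document}
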